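\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\load}{load}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\opt}{opt}

\title{Maximum Flow with Vertex Capacities:\\
Many Prescribed Terminals on a Face, and Graphs on Surfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Kaplan and Nussbaum proved that vertex capacities do not make maximum flow
harder in a directed planar graph with one source and one sink. We go beyond
this setting in two directions. Both of our algorithms are deterministic and
accept real capacities on arcs and vertices.

First, we allow any number of terminals on one face of a planar graph, each
with a prescribed supply or demand. In $O(n\log n)$ time we find a feasible
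flow or decide that there is none. Within the same time we maximize an
additional flow between a source and a sink that are consecutive among the
terminals of this face.

Second, we consider $k$ sources and sinks, placed anywhere on an orientable
surface of genus $g$. We reduce the problem to $(k+g)^{O(1)}\log n$ maximum
flow computations on the same surface, each with one source, one sink and no
vertex capacities. For the value of the maximum flow, $(k+g)^{O(1)}$
computations suffice.
\end{abstract}

\section{Introduction}

A capacity on a vertex bounds the total flow that passes through it. In a
general graph such a bound is easy to remove: one splits the vertex into an
entrance and an exit, and joins them by an arc~\cite{FF62}. Splitting destroys
an embedding, however, and the fastest flow algorithms for planar graphs and
for graphs on surfaces depend on the embedding.

Khuller and Naor~\cite{KN94} began the study of vertex capacities in planar
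graphs. Their construction, in the primal form used by Zhang, Liang and
Chen~\cite{ZLC08}, turns a vertex of capacity $c$ into a ring of edges of
capacity $c/2$. Kaplan and Nussbaum~\cite{KN11} showed that, with one source
and one sink, a maximum flow in the graph of rings can be converted in linear
time into a maximum flow of the input. Together with the algorithm of
Borradaile and Klein~\cite{BK09} this takes $O(n\log n)$ time. It takes $O(n)$
time if the two terminals share a face.

The conversion works because, once flow-cycles are canceled, the arcs that
bring flow into a vertex are consecutive around it. A third terminal or a
handle creates \emph{saddles}, where incoming and outgoing flow alternate, and
a ring does not enforce the capacity of a saddle. Wang~\cite{W19} observed
that $k$ terminals in the plane cause at most $k-2$ saddles. He gave an
$O(n\log n)$ time algorithm for $k=3$, and a scaling algorithm for larger $k$
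and integer capacities bounded by $C$. Enoch, Fox, Mesica and
Mozes~\cite{EFMM21} improved the latter to
$O(k^3n\log n\min(k,\log^2n)\log^2(nC))$ time.

More is known if only arcs have capacities. In the plane, any number of
terminals can be handled in $O(n\log^3n)$ time~\cite{BKMNW17}, and in
$O(n\log n)$ time if they share a face~\cite{BH13}. On a surface of genus $g$,
Chambers, Erickson and Nayyeri~\cite{CEN12} find a maximum $st$-flow in
$O(g^8n\log^2n\log^2(nC))$ time for integer capacities.

One can also split all vertices and use an algorithm that needs no embedding.
For integer capacities this takes $n^{1+o(1)}\log C$ deterministic
time~\cite{BCKLPPSS23}. With randomization it takes $n\log^{O(1)}(nC)$
expected time, by the algorithm of Dong et al.~\cite{DGGLPSY22} for graphs
with small separators, or by the recent algorithm of Wice~\cite{W26} for all
graphs. For real capacities and fixed genus, the algorithm of Dadush, Orlin,
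Sidford and V\'egh~\cite{DOSV25} takes $n^{3/2+o(1)}$ time.

Our first result has no dependence on the number of terminals. Suppose that
all terminals of a planar graph lie on one face, and that their supplies and
demands are given. Sources and sinks may alternate freely along the face, so
there is no bound on the number of saddles. We find a feasible flow, if one
exists, in $O(n\log n)$ time. We can also maximize the flow between one more
source and one more sink, provided that they are consecutive among the
terminals. To our knowledge, no deterministic near-linear algorithm was known
for this problem, even for unit capacities.

The algorithm descends from the uppermost path method~\cite{FF62,IS79}, in the
language of face potentials due to Hassin~\cite{H81}. The new ingredient is
the treatment of a vertex at which the remaining graph falls into two parts,
which then compete for its capacity. We show that the least amount that one
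part needs is found by running the same method in that part \emph{in the
opposite direction}. The other part gets the rest, and no region is processed
twice.

Our second result extends the reduction of \cite{KN11} to every orientable
surface. The $k$ sources and sinks may lie anywhere, and their amounts are not
prescribed. For fixed $k$ and genus $g$, we compute the value of the maximum
flow by a constant number of $st$-flow computations with arc capacities on the
same surface, plus $O(n\log n)$ time. The flow itself costs another factor of
$\log n$. The dependence on $k+g$ is polynomial. With \cite{CEN12} we get a
deterministic near-linear algorithm for integer vertex capacities on any fixed
orientable surface, for fixed $k$. Like Wang, we split a few vertices and use
rings for the others. We choose the split vertices by an argument from
Clarkson's algorithm for linear programming~\cite{C95}, and we replace scaling
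by a process that tightens at most $k+2g-2$ cuts.

We do not obtain a near-linear bound for arbitrarily many terminals whose
amounts are not prescribed.

Section~\ref{sec:pre} fixes the terminology. Sections~\ref{sec:disk}
and~\ref{sec:peel} deal with terminals on a face.
Sections~\ref{sec:cancel}--\ref{sec:flow} deal with surfaces, and do not
depend on the two sections before them. Section~\ref{sec:alg} states the
resulting theorems.

\section{Preliminaries} \label{sec:pre}

Let $G=(V,E)$ be a connected directed graph without loops, given with an
embedding on an orientable surface of genus $g$ in which every face is a disk.
Parallel arcs are allowed, and $n=|V|+|E|$. Some vertices are
\emph{terminals}, and $V_0$ is the set of all other vertices. Each arc $e$ has
a capacity $u(e)$, and each $v\in V_0$ has a capacity $c(v)$. The input
capacities are finite nonnegative reals. An arithmetic operation or a
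comparison takes unit time. We write $x^+$ for $\max(x,0)$.

A \emph{flow} is a function $f$ on $E$ with $0\le f\le u$, whose inflow equals
its outflow at every vertex of $V_0$. The \emph{load} of a vertex,
$\load_f(v)$, is the larger of its inflow and its outflow. A vertex $v\in V_0$
is \emph{overloaded} if $\load_f(v)>c(v)$. A flow is \emph{feasible} if it
overloads no vertex.

In the \emph{maximum flow problem} there are $k\ge2$ terminals. They form a
set $S$ of sources, which no arc enters, and a set $T$ of sinks, which no arc
leaves. The \emph{value} of a flow is the total outflow of $S$. We seek a
feasible flow of the largest value.

In the \emph{boundary problem} $G$ is drawn in the plane, and all terminals
are on the infinite face. They are listed in the order of a walk around this
face. Two consecutive terminals in this cyclic order are called $s$ and $t$.
Every other terminal $v$ has a real \emph{supply} $b(v)$, negative for a
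demand, and the supplies sum to zero. We seek a feasible flow whose net
outflow is $b(v)$ at each such $v$, $\lambda$ at $s$, and $-\lambda$ at $t$,
with $\lambda\ge0$ as large as possible. If no $\lambda\ge0$ admits such a
flow, we have to report this. To ask only whether given supplies can be
routed, attach $s$ and $t$ by arcs of capacity zero.

\subsection{Heights}

For a cyclic sequence $\mathbf{a}=(a_1,\dots,a_d)$ let
$\var(\mathbf{a})=\frac12\sum_i|a_{i+1}-a_i|$. This is at least
$\max_i a_i-\min_i a_i$. For every number $y$ we have
\begin{equation} \label{eq:trunc}
 \var(\mathbf{a})=\var(\max(\mathbf{a},y))+\var(\min(\mathbf{a},y)),
\end{equation}
where $\max$ and $\min$ act on each entry, because the identity holds for each
term of the sum.

A \emph{corner} of a vertex is the sector between two consecutive arcs. Let
$f$ be a flow and let $v\in V_0$. By conservation we can give \emph{heights}
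to the corners of $v$, such that the corner to the left of each arc $e$ is
higher by $f(e)$ than the corner to its right. The heights are unique up to an
additive constant, and $\var$ of their cyclic sequence is $\load_f(v)$. The
\emph{spread} of $v$ is the largest height minus the smallest, so it is at
most the load. We call $v$ a \emph{saddle} if, going around $v$, the arcs with
positive flow change between entering and leaving at least four times. If $v$
is not a saddle, the heights rise once and fall once, and the load equals the
spread.

\section{The triangulated disk} \label{sec:disk}

We first bring the boundary problem to a convenient form, in linear time. Let
$M=1+\sum_v|b(v)|+\sum_eu(e)$, which exceeds every possible $\lambda$. Set
$b(s)=M$ and $b(t)=-M$.

We subdivide each arc $e$ by a vertex of capacity $u(e)$. From now on the
graph is simple and its arcs have no capacities. We will add \emph{dead}
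edges, which may carry no flow. For each terminal $v$ we place a new vertex
$v^\circ$ in the infinite face and move the supply of $v$ to it. We add the
arc $(v^\circ,v)$ if $b(v)\ge0$, and the arc $(v,v^\circ)$ otherwise. We join
consecutive new vertices by dead edges, except that we join $s^\circ$ to
$t^\circ$ by two arcs $(s^\circ,r)$ and $(r,t^\circ)$, where $r$ is one more
new vertex. The new vertices now form a simple cycle that surrounds the graph.
They and the old terminals get capacity $\infty$. Finally we triangulate the
inside of this cycle with dead edges, keeping the graph simple.

Feasible flows with these supplies correspond to the flows allowed in the
boundary problem, and the load of $r$ is $M-\lambda$. So we have to minimize
the load of $r$.

Each edge of the surrounding cycle has an \emph{outer side}. As in
\cite{H81}, we describe a flow by heights on the triangles and on the outer
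sides. The flow on an arc is the height to its left minus the height to its
right. The supplies determine the outer heights up to a constant, since these
change by $b(v)$ when we pass $v^\circ$ in the appropriate direction. We fix
the constant. By planar duality, the flows with the given supplies then
correspond to the assignments of heights to triangles that obey the following
\emph{edge rule}: the left of an arc is at least as high as its right, and the
two sides of a dead edge are equally high.

The load of a vertex is $\var$ of the cyclic sequence of heights around it.
For a boundary vertex this sequence consists of one outer side, the incident
triangles, and the other outer side. The step from the last entry back to the
first is the difference between the inflow and the outflow, so $\var$ is
indeed the larger of the two.

Our recursion deals with parts of this disk. A \emph{patch} is either a simple
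cycle together with everything inside it, or a single edge. Both sides of a
single edge are outer. Thus every boundary vertex of a patch has two outer
sides. An \emph{instance} consists of
\begin{itemize}
\item a patch $B$, and a boundary vertex $r$ of $B$ called the \emph{root};
\item an interval $[y,z]$ called the \emph{window}, and a height
  $h(\sigma)\in[y,z]$ for every outer side $\sigma$;
\item a \emph{budget} $\rho(v)$ for every vertex $v\ne r$, which is $c(v)$ if
  $v$ is not on the boundary.
\end{itemize}
Let $p(v)\le q(v)$ be the heights of the outer sides at a boundary vertex $v$.
We require that
\begin{enumerate}
\item[(i)] one of the outer sides at $r$ has height $y$ or $z$, and
\item[(ii)] $\rho(v)\ge q(v)-p(v)$ for every boundary vertex $v\ne r$.
\end{enumerate}
A \emph{solution} gives every triangle of $B$ a height in $[y,z]$, such that
the edge rule holds and the load of each $v\ne r$ is at most $\rho(v)$. Loads
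are computed within $B$, from cyclic sequences as above. The \emph{cost} of a
solution is the load of the root, and a solution of least cost is
\emph{optimal}.

In the first instance the patch is the whole disk, the budgets are the
capacities, and the window is the range of the outer heights. Moving every
height to the nearest point of the window preserves the edge rule, and by
\eqref{eq:trunc} it increases no load. So the window loses nothing. All other
outer heights lie on the same side of the height at $r$, since $M$ exceeds
every sum of the original supplies in absolute value. This gives (i). If (ii)
fails, then no feasible flow exists.

\section{Peeling the disk} \label{sec:peel}

If the patch is a single edge, there is nothing to choose. We check the edge
rule, and the cost is $q(r)-p(r)$. Assume then that the patch has a triangle.
We describe the case in which the root has an outer side of height $z$, and we
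work from the bottom of the window. If the root has a side of height $y$
instead, we do the same with the order of heights reversed.

The \emph{upper limit} of a boundary vertex $v\ne r$ is $p(v)+\rho(v)$. The
upper limit of an outer side $\sigma$ is $h(\sigma)$ if the edge rule forbids
the triangle behind $\sigma$ to be higher than $\sigma$. All other sides, and
the root, have upper limit $\infty$. Every upper limit is at least $y$. The
\emph{lower limits}, which serve the reversed case, are defined symmetrically
as $q(v)-\rho(v)$, $h(\sigma)$ and $-\infty$.

Let $y'$ be the minimum of $z$ and all the upper limits. To \emph{raise} the
instance, we change the window to $[y',z]$, subtract $(y'-p(v))^+$ from the
budget of each boundary vertex $v\ne r$, and then replace each $h(\sigma)$ by
$\max(h(\sigma),y')$. In terms of flow, this sends flow along all the lowest
stretches of the boundary at once.

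\begin{lemma} \label{lem:raise}
Raising an instance $I$ gives an instance $I'$, which has a solution if and
only if $I$ has one. An optimal solution of $I'$ is an optimal solution of
$I$, and its cost in $I$ is larger by $(y'-p(r))^+$.
\end{lemma}
\begin{proof}
Here $p$, $q$ and $\rho$ refer to $I$. Let $d(v)=(y'-p(v))^+$ for a boundary
vertex $v$. The root keeps its side of height $z$, so (i) holds in $I'$. The
slack in (ii) is unchanged if $y'\le q(v)$. Otherwise it becomes
$p(v)+\rho(v)-y'\ge0$.

Take a solution of $I'$ and restore the outer heights of $I$. A side $\sigma$
that changes has $h(\sigma)<y'$, so its upper limit is infinite, and the edge
rule lets the triangle behind it be higher. This triangle has height at least
$y'$, so the rule holds. Now apply \eqref{eq:trunc} with threshold $y'$ at a
boundary vertex $v$. The first term is the load in $I'$. In the second term
all the triangles at $v$, of which there is at least one, have the value $y'$,
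and the two outer sides are adjacent in the sequence. So this term equals
$d(v)$. Hence we have a solution of $I$, and its cost has grown by $d(r)$.

Conversely, take a solution of $I$, and increase to $y'$ every height below
$y'$, including the outer ones. This preserves the edge rule and increases no
load. Let $v$ be a boundary vertex. If some height around $v$ was at least
$y'$, then the second term of \eqref{eq:trunc} was at least $d(v)$, and the
load drops by at least $d(v)$. This is always the case at the root, which has
a side of height $z$. If all heights around $v$ were below $y'$, then the load
drops to zero, which is within the new budget by (ii). Hence we have a
solution of $I'$, and its cost has dropped by at least $d(r)$.
\end{proof}

If $y'=z$, then we give all triangles the height $z$. This solves $I'$ at cost
zero. Otherwise one triangle is determined.

\begin{lemma} \label{lem:forced}
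If $y'<z$, then $I'$ has an outer side $\sigma$ of height $y'$ such that the
triangle behind $\sigma$ has height $y'$ in every solution of $I'$. We can
find $\sigma$ in constant time from a vertex or a side of $I$ with upper limit
$y'$.
\end{lemma}
\begin{proof}
If a side has upper limit $y'$, let $\sigma$ be this side. The edge rule
bounds the triangle by $y'$ from above, and the window does so from below. If
a vertex has upper limit $y'$, then its budget in $I'$ is zero, and its lower
side $\sigma$ has height $y'$. In a solution all heights around this vertex
are equal.
\end{proof}

From here on the notation refers to the raised instance, so its window is
$[y,z]$ with $y<z$. We \emph{peel} the triangle behind $\sigma$. That is, we
give it the height $y$, delete the edge of $\sigma$, and regard the two sides
that this exposes as outer sides of height $y$. The deleted edge has equal
heights on its two sides, so it obeys the edge rule. At each of its ends the
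cyclic sequence only loses a repetition of $y$, so the load is unchanged. Let
$x$ be the third vertex of the triangle.

If $x$ is not on the boundary, then what remains is a patch. The sequence at
$x$ gains a repetition of $y$, and $x$ keeps its budget. The root keeps its
side of height $z$. We get an instance with the same solutions and costs, and
we solve it recursively.

If $x$ is on the boundary, then what remains is a union of two patches $B_1$
and $B_2$ that share only $x$. Both get the window $[y,z]$. The sequence at
$x$ has the form $(h_1,A_1,y,A_2,h_2)$, where $h_1,h_2$ are outer heights and
$A_i$ lists the triangles of $B_i$ at $x$. It breaks into $(h_1,A_1,y)$ and
$(y,A_2,h_2)$. Since $(h_1-y)+(h_2-y)-|h_1-h_2|=2(p(x)-y)$, the loads of $x$
satisfy
\begin{equation} \label{eq:split}
 \load_B(x)=\load_{B_1}(x)+\load_{B_2}(x)-(p(x)-y).
\end{equation}
This is the only interaction between the two patches. The point is that $x$
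has a side of height $y$ in each of them, so (i) allows it to be their root.

If $x=r$, we solve both patches with root $x$, and \eqref{eq:split} gives the
least cost. If $x\ne r$, let $B_2$ be the patch that contains $r$. We first
solve $B_1$ with root $x$, and get its least cost $\ell$. Then we give $x$ the
budget $\rho(x)+p(x)-y-\ell$ in $B_2$. If this violates (ii) in $B_2$, we
report that there is no solution. Otherwise we solve $B_2$ with root $r$,
which still has its side of height $z$. In all cases we report that there is
no solution if a recursive call does so.

\begin{lemma} \label{lem:correct}
The procedure finds an optimal solution and its cost, or correctly reports
that there is no solution.
\end{lemma}
\begin{proof}
We use induction on the number of triangles. By Lemmas~\ref{lem:raise}
and~\ref{lem:forced} it suffices to solve the raised instance with the peeled
triangle fixed at height $y$. The cases in which $x$ is not on the boundary or
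$x=r$ are then immediate. In the remaining case, take any solution and replace
its part in $B_1$ by an optimal solution of $B_1$. By \eqref{eq:split} the
load of $x$ does not grow, and the load of $r$ does not change. So we may fix
this optimal solution in $B_1$. By \eqref{eq:split} again, its completions are
exactly the solutions of $B_2$ with the new budget of $x$.
\end{proof}

\subsection{Implementation}

A raise may change the whole boundary, so we perform it implicitly. When a
side becomes outer, we \emph{record} its height and its two limits. When a
vertex joins the boundary, or when the patch splits at it, we record its
values $\hat p,\hat q,\hat\rho$ and its two limits in each resulting instance.
A raise, or its reversed version, changes the window and no record.

\begin{lemma} \label{lem:lazy}
Let $[y,z]$ be the window of an instance that occurs in the recursion.
\begin{enumerate}
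\item[(a)] The height of an outer side is the point of $[y,z]$ nearest to its
  recorded height.
\item[(b)] The budget of a boundary vertex other than the root is
  $\hat\rho-(y-\hat p)^+-(\hat q-z)^+$.
\item[(c)] The recorded and the current upper limit of a vertex or a side are
  equal, or both are at least $z$. The recorded and the current lower limit
  are equal, or both are at most $y$.
\end{enumerate}
\end{lemma}
\begin{proof}
All claims hold when a record is made. Peeling does not change $p$, $q$ or
$\rho$ at the ends of the deleted edge, so their records remain valid. By
symmetry it suffices to consider a raise from $y$ to $y'$. Claim (a) is clear,
and in the same way $p(v)$ is the point of the window nearest to $\hat p$. So
the amount subtracted from a budget is
$(y'-p(v))^+=(y'-\hat p)^+-(y-\hat p)^+$, which proves (b).

A raise changes no upper limit: it preserves $p(v)+\rho(v)$, and it does not
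move a side with a finite upper limit. It changes a lower limit only at a side
with $h(\sigma)<y'$ or at a vertex with $p(v)<y'$. The lower limit of a side
is at most $h(\sigma)$, and by (ii) that of a vertex is at most $p(v)$. So a
lower limit that changes is at most $y'$ both before and after the raise, and
by induction so is its recorded value. This proves (c).
\end{proof}

We keep the boundary vertices and sides of an instance, in cyclic order, in a
balanced search tree. Each tree node stores the least recorded upper limit and
the greatest recorded lower limit in its subtree. By Lemma~\ref{lem:lazy} we
find $y'$, and the side $\sigma$ if $y'<z$, in $O(\log n)$ time. Each instance
has a pointer to the tree node of its root. A vertex is a non-root vertex of
at most one active or waiting patch, so one more pointer per vertex tells us
whether $x$ is on the boundary, and where. Peeling makes a constant number of
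records, and splits and joins trees a constant number of times.

Every call either peels a triangle or makes no recursive call, so there are
$O(n)$ calls. A call with $y'=z$ also assigns a height to each of its
triangles, which happens at most once per triangle. We have proved the
following.

\begin{lemma} \label{lem:time}
The procedure solves the first instance in $O(n\log n)$ time.
\end{lemma}

\section{Canceling flow on a surface} \label{sec:cancel}

We turn to the maximum flow problem, and let $\kappa=k+2g-2$. We assume that
no vertex of $V_0$ has degree one, since such a vertex carries no flow. A flow
is \emph{relaxed} if the spread of every $v\in V_0$ is at most $c(v)$. Thus a
feasible flow is relaxed, and a relaxed flow overloads only saddles. For
$X\subseteq V_0$, a relaxed flow is \emph{$X$-feasible} if it overloads no
vertex of $X$. The $X$-feasible flows form a polytope. We denote their largest
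value under arc capacities $u$ by $\val(X,u)$, and we let
$\opt(u)=\val(V_0,u)$.

We use the network $N(X)$ of Wang~\cite{W19}, which has arc capacities only.
Each $v\in X$ is split into a node $v'$ that receives its entering arcs and a
node $v''$ that emits its leaving arcs, with an arc $(v',v'')$ of capacity
$c(v)$. Every other $v\in V_0$ becomes a \emph{ring}, with a node for each
incident arc and an undirected edge of capacity $c(v)/2$ for each corner. By
conservation, the signed flows on the ring are the heights of the corners,
with an arbitrary additive constant. They can be kept within $\pm c(v)/2$ if
and only if the spread is at most $c(v)$. Hence the $X$-feasible flows are
exactly the restrictions to $E$ of the flows of $N(X)$.

The next lemma uses the two canceling passes of \cite{KN11}, which rest on
\cite{KNK93}, and the count of saddles of \cite{GM92,W19}. On a surface the
passes need not remove all flow-cycles, but they remove those that matter for
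the count.

\begin{lemma} \label{lem:cancel}
Given a relaxed flow $f$, we can find in $O(n\log n)$ time a relaxed flow
$f'\le f$ that has the same value and at most $\kappa$ saddles.
\end{lemma}
\begin{proof}
If the value is zero we take $f'=0$. Otherwise let $o$ be a face of $G$
incident to a source with positive outflow. Extend $f$ to $N(\emptyset)$. This
network is embedded on the surface, and its faces are those of $G$ and the
insides of the rings. For a function $\delta$ on these faces with
$\delta(o)=0$, add to the flow on each edge the value of $\delta$ to its left
minus the value to its right. This adds a circulation. We require that the
result stays in $[0,f(e)]$ on each $e\in E$, and within the capacities on the
rings. These are difference constraints, and $\delta=0$ satisfies them. So
they have a pointwise least and a pointwise greatest solution, and Dijkstra's
algorithm finds both. Let $f_1$ be the flow given by the least solution. We
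repeat the construction with $f_1$ in place of $f$, and let $f'$ be the flow
given by the greatest solution. Then $f'\le f_1\le f$, all three flows are
relaxed, and they have the same net outflow at each terminal.

Let $H$ consist of the arcs of $G$ with $f'>0$ and their ends. A \emph{region}
is a component of the surface after removing $H$. Call a corner of $H$
\emph{mixed} if one of its arcs enters the vertex and the other leaves it.

We claim that no region $R$ is a disk all of whose corners are mixed. Suppose
that $R$ is such a disk. It does not contain $o$, because the region of $o$
has a corner at a source. The boundary walk of $R$ is consistently directed,
so $R$ lies only to the left of its boundary arcs or only to their right.
Consider the first case. A terminal inside $R$ has no flow in $f'$, and so it
has none in $f_1$. Thus $f_1$ is conserved at every vertex inside the disk
$R$. We can therefore give potentials to the faces of $G$ in $R$, such that
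$f_1$ is the left potential minus the right potential on every arc inside $R$.
Let $Q$ be the set of faces of largest potential. An arc with both sides in
$Q$ has $f_1=0$. An arc with exactly one side in $Q$ has $Q$ on its left and
has $f_1>0$, whether it is inside $R$ or on its boundary.

Decrease the function $\delta$ of the first pass on $Q$ by a small
$\varepsilon>0$. This only decreases positive flows on $E$. Consider
$v\in V_0$ with some, but not all, of its corners in $Q$. A maximal run of
corners in $Q$ has constant height, strictly above the two corners next to it.
Lowering these runs slightly does not increase the spread of $v$. So we can
adjust $\delta$ inside the rings to satisfy their capacities, contrary to the
choice of the least solution. In the second case the symmetric argument,
applied to $f'$ and to the second pass, contradicts the choice of the greatest
solution. This proves the claim.

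Let $\alpha(v)$ be the number of mixed corners at a vertex $v$ of $H$, and let
$\beta(R)$ be the number of corners of a region $R$ that are not mixed. Both
numbers are even, and together they count all $2|E(H)|$ corners. Euler's
formula states that $|V(H)|-|E(H)|+\sum_R\chi(R)=2-2g$, where $\chi(R)=1$ if
$R$ is a disk and $\chi(R)\le0$ otherwise. Hence
\[
 \sum_{v\in V(H)}\Bigl(\frac{\alpha(v)}2-1\Bigr)
 =2g-2+\sum_R\Bigl(\chi(R)-\frac{\beta(R)}2\Bigr)\le2g-2,
\]
where the inequality follows from the claim. On the left a terminal
contributes $-1$, a saddle at least $1$, and any other vertex $0$. So there
are at most $k+2g-2$ saddles.
\end{proof}

\section{Enforcing few vertices} \label{sec:few}

By an \emph{oracle call} we mean a maximum flow computation with one source,
one sink and arc capacities only, in a network of size $O(n)$ that is embedded
on the surface of $G$. The network $N(X)$ may have large genus even for
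$|X|=1$, since the arcs of $v'$ and $v''$ may interleave many times. We
arrange that no oracle call contains both of these nodes.

We use Schrijver's algorithm~\cite{S00}. Let $\Phi$ be a submodular function
on the subsets of a set $W$. An ordering $w_1,w_2,\dots$ of $W$ with prefixes
$Z_i=\{w_1,\dots,w_i\}$ defines a \emph{greedy vector}, whose entry at $w_i$
is $\Phi(Z_i)-\Phi(Z_{i-1})$. With $|W|^{O(1)}$ evaluations of $\Phi$ and
arithmetic operations, the algorithm finds a minimizer $Z$ of $\Phi$ and an
explicit convex combination $\gamma$ of greedy vectors, such that $\gamma\le0$
on $Z$, $\gamma\ge0$ outside $Z$, and
$\sum_{w\in Z}\gamma(w)=\Phi(Z)-\Phi(\emptyset)$.

\begin{lemma} \label{lem:apex}
We can find an $X$-feasible flow of value $\val(X,u)$ with $(k+|X|)^{O(1)}$
oracle calls and $(k+|X|)^{O(1)}n\log n$ additional time.
\end{lemma}
\begin{proof}
Let $W=\{v',v''\mid v\in X\}$, and call the nodes of $S\cup W\cup T$
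\emph{poles}. For $Z\subseteq W$ let $F(Z)$ be the least capacity of a cut of
$N(X)$ whose source side contains exactly the poles $S\cup Z$. The function
$F$ is submodular. An ordering of $W$ is \emph{proper} if each $v'$ precedes
the corresponding $v''$.

We first show how to realize the greedy vector of $F$ for a proper ordering.
List the poles with $S$ first, then $W$ in this ordering, and then $T$. Start
with zero flow. For each pole $a$ in turn, and for each later pole $a^*$, send
a maximum flow from $a$ to $a^*$ in the residual network, after deleting all
other poles and the residual arcs that leave $a^*$. Unless
$(a,a^*)=(v',v'')$ for some $v$, this is an oracle call. In the exceptional
case no flow has left $v''$ yet, so the only residual arc into $v''$ is
$(v',v'')$, and we simply saturate it.

Let $R_a$ consist of $a$ and the nodes that $a$ reaches by residual paths with
no other pole. Sending flow from $a$ creates no residual arc that leaves
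$R_a$. So after the turn of $a$, every residual arc that leaves $R_a$ goes to
an earlier pole. In later turns these poles and $a$ are deleted. No flow can
then leave $R_a$, and by conservation none enters it, so the property
persists. At the end, the union of the sets $R_a$ for $a\in S\cup Z_i$ has no
leaving residual arc. Hence the net outflow of $S\cup Z_i$ is $F(Z_i)$ for
every $i\ge0$. In other words, $S$ has net outflow $F(\emptyset)$, and the net
outflows at $W$ form the greedy vector.

To avoid improper orderings we use a device from \cite{S00}. Let $\bar Z$ be
$Z$ together with all $v'$ such that $v''\in Z$, and call $Z$ \emph{closed} if
$\bar Z=Z$. Let $L$ exceed the total capacity of $N(X)$, and define
$\Phi(Z)=F(\bar Z)+L|\bar Z|-L|Z|$. The function $F(Z)+L|Z|$ is increasing and
submodular. Closure commutes with union, and the closure of an intersection is
contained in the intersection of the closures. It follows that $\Phi$ is
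submodular. Its minimizers are closed. We can evaluate $\Phi$, since a closed
set is a prefix of a proper ordering.

Given any ordering, move $v'$ to just before $v''$ whenever $v''$ comes first.
Let $\gamma_0$ be the greedy vector of $F$ for the resulting proper ordering.
The greedy vector of $\Phi$ for the given ordering differs from $\gamma_0$
only at the moved pairs. There it is $-L$ at $v'$ and
$\gamma_0(v')+\gamma_0(v'')+L$ at $v''$. We realize it by sending
$L+\gamma_0(v')\ge0$ units on a new uncapacitated arc $(v'',v')$.

Now run Schrijver's algorithm on $\Phi$, and combine the realizations with the
coefficients of $\gamma$. Let $A$ be the source side of a cut that attains
$F(Z)$ for the minimizer $Z$. No new arc leaves $A$, since $Z$ is closed. The
net outflow of $A$ is $F(\emptyset)+\sum_{w\in Z}\gamma(w)=F(Z)$. So the cut is
saturated and no flow enters $A$. Apart from the terminals, nodes with excess
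inflow lie in $A$, and nodes with excess outflow lie outside $A$. Cancel all
flow-cycles of the network in $O(n\log n)$ time~\cite{ST83}. Then restore
conservation by decreasing inflows in $A$ in reverse topological order, and
outflows outside $A$ in topological order. None of this changes the flow on
the cut. The restriction to $E$ has value $F(Z)\ge\val(X,u)$. It is
$X$-feasible, since the load of $v\in X$ is at most the flow on $(v',v'')$.
\end{proof}

Next we show that a small set $X$ determines the optimum, and that we can find
such a set.

\begin{lemma} \label{lem:basis}
For every $u$ there is a set $Y\subseteq V_0$ with $|Y|\le\kappa$ and
$\val(Y,u)=\opt(u)$.
\end{lemma}
\begin{proof}
For $\varepsilon>0$, maximize the value over the relaxed flows that satisfy
$\load(v)\le c(v)+\varepsilon$ for all $v\in V_0$. By compactness the maximum
$\tau_\varepsilon$ tends to $\opt(u)$ as $\varepsilon\to0$. By
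Lemma~\ref{lem:cancel} it is attained by a flow whose set $Y_\varepsilon$ of
saddles has size at most $\kappa$. Outside $Y_\varepsilon$ the load is at most
$c(v)$, so the added constraint is slack. Dropping constraints that are slack
at an optimum of a linear program does not change its value. Hence
$\val(Y_\varepsilon,u)\le\tau_\varepsilon$. Let $Y$ be a set that occurs as
$Y_\varepsilon$ for arbitrarily small $\varepsilon$.
\end{proof}

To \emph{complete} a set $X$ with respect to $u$, we repeat the following step
$\kappa$ times. We find a maximum $X$-feasible flow, apply
Lemma~\ref{lem:cancel} to it, and add the saddles of the result to $X$.

\begin{lemma} \label{lem:complete}
Completion adds at most $\kappa^2$ vertices to $X$, and afterwards
$\val(X,u)=\opt(u)$.
\end{lemma}
\begin{proof}
Each step adds at most $\kappa$ vertices. For the second claim we argue as
Clarkson~\cite{C95} does. Let $Y$ be the set from Lemma~\ref{lem:basis}. As
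long as $\val(X,u)>\opt(u)$, the flow of the step is $X$-feasible but not
$Y$-feasible. So it has a saddle in $Y\setminus X$, which we add. After
$\kappa$ such steps $X$ contains $Y$.
\end{proof}

\section{From the value to the flow} \label{sec:flow}

After completion we know the value, but a maximum $X$-feasible flow may still
overload vertices outside $X$. We now decrease arc capacities, without
changing the optimum, until this can be repaired.

Let $u_0=u$ and $\tau=\opt(u_0)$, and let $X_0$ be the completion of
$\emptyset$ with respect to $u_0$. Number the arcs $e_1,\dots,e_m$. Phase
$j\ge1$ starts with capacities $u_{j-1}\le u_0$ such that
$\opt(u_{j-1})=\tau$, and with a set $X_{j-1}\supseteq X_0$. These conditions
imply that $\val(X_{j-1},u_{j-1})=\tau$. The phase has four steps.

\begin{enumerate}
\item By Lemmas~\ref{lem:apex} and~\ref{lem:cancel}, find an
  $X_{j-1}$-feasible flow $f_j\le u_{j-1}$ of value $\tau$ whose set $Y_j$ of
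  saddles has size at most $\kappa$.
\item Find a maximum $Y_j$-feasible flow under the arc capacities $f_j$. Every
  flow below $f_j$ has its saddles in $Y_j$, so this flow is feasible. If its
  value is $\tau$, return it.
\item Otherwise $\opt(f_j)<\tau$. Let $u^{(i)}$ agree with $f_j$ on
  $e_1,\dots,e_i$ and with $u_{j-1}$ on the other arcs. By binary search find
  $i$ such that $\opt(u^{(i-1)})=\tau$ and $\opt(u^{(i)})=\tau-\Delta_j$ with
  $\Delta_j>0$. Each test completes the empty set and then applies
  Lemma~\ref{lem:apex}.
\item Let $X_j$ be the completion of $X_{j-1}$ with respect to $u^{(i)}$.
  Obtain $u_j$ from $u^{(i)}$ by adding $\Delta_j$ to the capacity of $e_i$.
\end{enumerate}

\begin{lemma} \label{lem:phase}
If phase $j$ does not return a flow, then $f_j\le u_j\le u_{j-1}$ and
$\opt(u_j)=\tau$. Moreover, $N(X_j)$ has a cut $K_j$ of capacity $\tau$ under
$u_j$, which contains an arc $e\in E$ with $f_j(e)<u_j(e)$.
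\end{lemma}
\begin{proof}
Let $N$ be either $N(V_0)$ or $N(X_j)$. Its minimum cut has capacity $\tau$
under $u^{(i-1)}$ and $\tau-\Delta_j$ under $u^{(i)}$. These capacities differ
only at $e_i$. So a minimum cut under $u^{(i)}$ contains $e_i$, and
$\Delta_j\le u_{j-1}(e_i)-f_j(e_i)$, which gives $f_j\le u_j\le u_{j-1}$.
Under $u_j$ this cut has capacity $\tau$, and every cut, with or without
$e_i$, has capacity at least $\tau$. For $N=N(V_0)$ we get $\opt(u_j)=\tau$.
For $N=N(X_j)$ we get $K_j$, with $e=e_i$.
\end{proof}

\begin{lemma} \label{lem:phases}
One of the first $\kappa+1$ phases returns a flow.
\end{lemma}
\begin{proof}
Suppose that phases $1,\dots,J$ do not return. Let $E_j$ be the set of arcs of
$G$ in $K_j$, and let $V_j\subseteq X_j$ be the set of vertices $v$ with
$(v',v'')\in K_j$. For a flow $f$ define
\[
 \psi_j(f)=\sum_{e\in E_j}\bigl(u_j(e)-f(e)\bigr)
   +\sum_{v\in V_j\cap X_{j-1}}\bigl(c(v)-\load_f(v)\bigr).
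\]
The load of a vertex of $V_0$ is its inflow. So $\psi_j$ is affine, and
decreasing $f$ does not decrease it.

Let $f\le u_0$ be any relaxed flow of value $\tau$. Extend it to $N(X_j)$,
obeying the capacities of the rings and ignoring all other capacities. The
arcs of $K_j$ carry at least $\tau$, which is their total capacity under
$u_j$. No ring edge exceeds its capacity, and therefore
\begin{equation} \label{eq:cut}
 \psi_j(f)\le\sum_{v\in V_j\setminus X_{j-1}}\bigl(\load_f(v)-c(v)\bigr).
\end{equation}

For $l\ge j$ the flow $f_l$ is $X_{j-1}$-feasible and $f_l\le u_j$, so every
term of $\psi_j(f_l)$ is nonnegative. By Lemma~\ref{lem:phase},
$\psi_j(f_j)>0$. Let $f$ be the convex combination of $f_1,\dots,f_J$ in which
the weight of $f_l$ is proportional to $\varepsilon^{J-l}$. In $\psi_j(f)$ the
flow $f_j$ contributes a positive multiple of $\varepsilon^{J-j}$, the later
flows contribute nonnegative amounts, and the earlier ones contribute
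$O(\varepsilon^{J-j+1})$. So for small $\varepsilon>0$ we have $\psi_j(f)>0$
for all $j$.

The flow $f$ is relaxed and has value $\tau$. Let $f'\le f$ be the flow given
by Lemma~\ref{lem:cancel}. Then $\psi_j(f')>0$ for all $j$, and by
\eqref{eq:cut} the flow $f'$ overloads a vertex in each of the disjoint sets
$X_j\setminus X_{j-1}$. These vertices are saddles of $f'$, so $J\le\kappa$.
\end{proof}

\section{The algorithms} \label{sec:alg}

For the boundary problem, we build the disk of Section~\ref{sec:disk}, solve
its instance as in Section~\ref{sec:peel}, and read the flow from the
differences of heights. Lemmas~\ref{lem:correct} and~\ref{lem:time} give our
first theorem.

\begin{theorem} \label{thm:face}
Let $G$ be a directed plane graph with real capacities on arcs and vertices,
and with any number of terminals, all on one face. Suppose that every terminal
has a prescribed supply or demand, except for two terminals $s$ and $t$ that
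are consecutive among the terminals around this face. In $O(n\log n)$
deterministic time we can find a feasible flow that meets the prescribed
amounts and maximizes the amount supplied by $s$ and absorbed by $t$, or
decide that no such flow exists.
\end{theorem}

All heights and costs are obtained by additions and subtractions, so integer
data give an integer flow. In particular, given two disjoint sets of vertices
of equal size on one face, we can link them by vertex-disjoint directed paths,
or decide that this is impossible, in $O(n\log n)$ time.

For the maximum flow problem on a surface, one completion and
Lemma~\ref{lem:apex} give the value, and the phases of Section~\ref{sec:flow}
give the flow. By Lemma~\ref{lem:phases} there are at most $\kappa+1$ phases,
each with $O(\log n)$ completions. By Lemma~\ref{lem:complete} every set to
which we apply Lemma~\ref{lem:apex} has at most $(\kappa+1)\kappa^2$ vertices.

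\begin{theorem} \label{thm:surface}
Suppose that a maximum $st$-flow with arc capacities only can be found in time
$T_g(n)$ in directed graphs of size $O(n)$ embedded on the orientable surface
of genus $g$. Let $G$ be a directed graph of size $n$ embedded on this
surface, with $k$ sources and sinks and with real capacities on arcs and
vertices. Then the value of a maximum flow in $G$ can be found in
$(k+g)^{O(1)}(T_g(n)+n\log n)$ time, and a maximum flow in
$(k+g)^{O(1)}(T_g(n)+n\log n)\log n$ time. The reduction is deterministic.
\end{theorem}

If $g=0$ and $k=2$ then $\kappa=0$. In this case the flow $f_1$ is already
feasible, and its computation is the algorithm of \cite{KN11}.

If the capacities are integers bounded by $C$, we can keep all oracle calls
integral. We double the capacities, so that the rings have integer capacities.
After each use of Lemma~\ref{lem:apex} we round the maximum flow of $N(X)$ to
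an integer maximum flow, which takes $O(n\log n)$ time~\cite{KP15}.
Lemma~\ref{lem:cancel} and the phases preserve integrality, and the capacities
in every oracle call sum to $O(nC)$. With the algorithm of Chambers, Erickson
and Nayyeri~\cite{CEN12} as the oracle, we find a maximum flow with vertex
capacities in $(k+g)^{O(1)}n\log^3n\log^2(nC)$ deterministic time.

\end{document}
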